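# Online Learning in Betting Markets with Refunds: Profit and Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A bookmaker who charges an overround to Kelly bettors cannot tell apart those who abstain, and must solve a non-concave problem to find the best odds. We ask how much of this is caused by the all-or-nothing ticket, and allow tickets that refund part of a losing stake. The key observation is that the geometric mean of the bettors' responses to several books is their response to a single book. This gives an exact trade-off: a book can offer a fraction $\alpha$ of the incentives of the logarithmic scoring rule while keeping a fraction $1-\alpha$ of the profit, and no larger fraction can be guaranteed. Online, with arbitrary beliefs and hidden bounded wealth, the minimax regret against the best fixed odds in a binary market is $(\frac14+o(1))\ln T$. It is attained while recovering every bettor's belief. Without refunds the regret is $\Omega(\sqrt T)$. With $n$ outcomes, the coefficient of $\ln T$ lies between $(n-1)/4$ and $n$.

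## 1 Introduction

A bet moves money, and it also says something about what the bettor believes. Zhu, Soen, Cheung and Xie (2024) modelled both effects for a bookmaker facing Kelly bettors, and found that profit and prediction conflict. Their bookmaker sells one ticket per outcome, and a losing ticket is worthless. Suppose instead that a losing ticket may return part of its stake. This raises three questions. How much profit does it then cost to elicit every belief? When is the ordinary ticket still the best one? And can refunds help a bookmaker who only wants to match the best ordinary odds?

**Related work.** Zhu et al. (2024) obtain $O(\sqrt T)$ regret against locally optimal odds, and $O(\sqrt{T\log T})$ against the best fair odds. They assume i.i.d. bettors whose wealth has known mean and is independent of belief. Bhatt et al. (2025) and Tal and Sabag (2025) study a different bookmaking objective, the loss under the worst outcome, for which regret has order $\sqrt T$. Nueve et al. (2026) mix market makers online to adapt liquidity.

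The closest work on menus is by Dai et al. (2026). They use menus of lotteries to improve feedback in posted pricing, where regret remains $\Omega(\sqrt T)$ even with infinite menus. Their menus earn the same as a random price. Ours earn more, and this surplus is what lowers the regret. Bergemann et al. (2023) give prior-free profit guarantees for quasi-linear buyers, and Proposition 3.2 is a counterpart for Kelly bettors.

Our pooling operation is a form of the product of Calderón (1964). Lemma 2.2 combines the representation of proper scoring rules (Savage, 1971) with entropy splitting (Csiszár et al., 1990). We aggregate by mixability (Vovk, 1990), which Foster et al. (2018) also used to escape a lower bound by leaving the benchmark class.

**Our contributions.** The first group of results is static (Section 3). We determine the worst-case trade-off between profit and the strength of elicitation. We also show that fixed odds are optimal among all books when the bettors' log-odds are log-concave.

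The second group is online (Sections 4 and 5, and Table 1). The main result is the exact leading term of the binary minimax regret. It does not depend on the bookmaker's own belief.

| Tickets | Bettors | Benchmark odds | Regret (leading term) |
|---|---|---|---|
| Fixed odds (Zhu et al.) | i.i.d. | local optimum | $O(\sqrt T)$ |
| Fixed odds, any algorithm | i.i.d. | best in hindsight | $\Omega(\sqrt T)$ |
| Refunds, $n$ outcomes | arbitrary | best in hindsight | between $\frac{n-1}4\ln T$ and $n\ln T$ |
| Refunds, binary | arbitrary | best in hindsight | $\frac14\ln T$ |

*Table 1. The last three rows are proved here. In the last two, every belief is recovered.*

## 2 Betting Markets with Refunds

There are $n\ge2$ outcomes. A *belief* is a probability vector with positive entries, and the bookmaker's belief is $g$. A *ticket* $x\in\mathbb R^n_{\ge0}$ returns $x_i$ per unit staked if outcome $i$ occurs. Keeping cash is the ticket $\mathbf 1$.

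Bettors divide their wealth freely among tickets, so we define a *book* to be a compact convex set $K\subset\mathbb R^n_{\ge0}$ containing $\mathbf 1$. *Fixed odds* with prices $a\in(0,1]^n$, $\sum_i a_i\ge1$, form the book
$$K_a=\operatorname{conv}\{\mathbf 1,e_1/a_1,\dots,e_n/a_n\}.$$

Payoffs are linear in stakes, and the bookmaker does not verify wealth. Stakes cannot exceed wealth. This constraint is essential: a refundable stake ties up money, so refunds let the bookmaker give better odds to bettors who risk a smaller share of their wealth. Proofs are in the appendices.

### 2.1 Kelly bettors and their responses

A Kelly bettor (Kelly, 1956) with belief $p$ and wealth $w>0$ ends with $w\,x_K(p)$, where the *response* is the unique maximiser
$$x_K(p)=\arg\max_{x\in K}\sum_i p_i\ln x_i .$$
The bookmaker sees only the net position $w(x_K(p)-\mathbf 1)$. For binary fixed odds, this amounts to the side and size of the bet. The standard optimality condition for log-optimal portfolios describes all responses.

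**Lemma 2.1.** *A bounded map $p\mapsto x(p)\in\mathbb R^n_{>0}$ is the response to some book if and only if, for all $p,p'$,*
$$\sum_i\frac{p_i}{x_i(p)}\le1,\qquad \sum_i p_i\frac{x_i(p')}{x_i(p)}\le1. \tag{1}$$
*The closed convex hull of $\mathbf 1$ and the range of the map is then such a book.*

### 2.2 The bookmaker: payout and profit

Per unit of wealth, the expected payout is $\ell_K(p)=\langle g,x_K(p)\rangle$ and the expected profit is $u_K=1-\ell_K$. A book is *safe* if $\langle g,x\rangle\le1$ for all its tickets.

The *cap* $\bar K=K\cap\{x:\langle g,x\rangle\le1\}$ is a safe book. It has the same response as $K$ whenever $\ell_K(p)\le1$, so
$$\ell_{\bar K}\le\min\{1,\ell_K\}. \tag{2}$$
Nothing is therefore lost by using safe books.

### 2.3 Binary markets

When $n=2$, we write $p,g\in(0,1)$ for the probabilities of the first outcome and $(x,y)$ for a ticket.

**Lemma 2.2.** *The responses to safe binary books are exactly the maps*
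$$\ln x(p)=\int_g^p\frac{\mu(s)}{s}\,ds,\qquad \ln y(p)=-\int_g^p\frac{\mu(s)}{1-s}\,ds, \tag{3}$$
*where the* slope *$\mu:(0,1)\to[0,1]$ is measurable.*

The sides $p>g$ and $p<g$ can thus be designed separately. On the first side, a fixed price $a\ge g$ has slope $\mu_a(s)=\mathbb 1\{s>a\}$. Its response is $x_a=\max\{1,\frac pa\}$, $y_a=\min\{1,\frac{1-p}{1-a}\}$, and its payout is
$$\ell_a(p)=\min\{1,f_p(a)\},\qquad f_p(a)=\frac{gp}{a}+\frac{(1-g)(1-p)}{1-a}=1-\frac{(a-g)(p-a)}{a(1-a)}. \tag{4}$$

General fixed odds pay $f_p(q)$, where $q$ is the point of $[1-a_2,a_1]$ nearest to $p$. They make a profit only when $q$ is strictly between $g$ and $p$. Hence we may always assume $a_1\ge g$ and $a_2\ge1-g$.

## 3 Profit, Prediction and Equilibria

The following operation underlies our constructions.

**Lemma 3.1 (Pooling).** *Given books $K_1,\dots,K_N$ and a probability vector $\pi$, there is a book $K$, their* pool, *with $x_{K,i}(p)=\prod_k x_{K_k,i}(p)^{\pi_k}$ for all $i$ and $p$. It is safe if every $K_k$ is, and*
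$$\ell_K\le\prod_k\ell_{K_k}^{\pi_k}\le\sum_k\pi_k\ell_{K_k}.$$

Let $B(p,p')=\sum_i\sqrt{p_ip_i'}$. The *square-root book* is $K_\circ=\{x\ge0:\sum_i g_ix_i^2\le1\}$. It uses no information about the bettors, yet earns half of what a book tailored to each bettor could.

**Proposition 3.2.** *The book $K_\circ$ is safe and has response $x_i(p)=\sqrt{p_i/g_i}$. For every book $K$ and belief $p$,*
$$u_K(p)\le1-B(p,g)^2\le2u_{K_\circ}(p).$$

We measure prediction by what the bookmaker learns and by how strongly bettors are motivated to supply it.

**Definition 3.3.** A book is *revealing* if the net position determines $p$, and also determines $w$ unless $p=g$. It has *strength* $\alpha$ if, for all $p,p'$,
$$\sum_i p_i\ln\frac{x_i(p)}{x_i(p')}\ge\alpha\,\mathrm{KL}(p\,\|\,p').$$

Fair odds have strength one, since they give a Kelly bettor the logarithmic score. Odds with an overround have no positive strength, since distinct beliefs abstain.

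**Theorem 3.4.** *For every book $K$ and $\alpha\in(0,1)$ there is a revealing book $K^\alpha$ of strength $\alpha$, safe if $K$ is, such that*
$$u_{K^\alpha}(p)\ge(1-\alpha)\,u_K(p)\quad\text{for all }p.$$
*Conversely, for every $c>1-\alpha$ there are a binary belief $g$ and a population on which every book of strength $\alpha$ earns less than $c$ times the profit of the best fixed odds.*

Recovering all beliefs therefore costs an arbitrarily small share of profit.

We next consider Stackelberg equilibria, that is, books maximising $\mathbb E\,u_K(p)$ under a known wealth-weighted belief distribution. In a binary market, wherever $\Pr(p>s)>0$, put
$$\Lambda(s)=\frac{1-s}{s}\cdot\frac{\mathbb E[p;\,p>s]}{\mathbb E[1-p;\,p>s]}.$$
By (4), a price $a>g$ in this range that is not an atom is a critical point of $\mathbb E\,\ell_a(p)$ exactly when
$$\Lambda(a)=\frac{a(1-g)}{(1-a)g}. \tag{5}$$

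**Proposition 3.5.** *(a) If $\Lambda$ is non-increasing and $a>g$ solves (5), then no book earns more than the price $a$ from the bettors with $p>g$.*

*(b) If $\operatorname{logit}p$ has a positive log-concave density on $\mathbb R$, each side has exactly one critical price, and these two prices are optimal among all books.*

Part (b) covers all Beta and logit-normal populations. Optimal responses are unique almost surely, because pooling two different responses strictly improves on their average payout. For these populations, every exactly optimal book therefore silences an interval of beliefs. The conflict found by Zhu et al. persists at the optimum, although Theorem 3.4 makes it cheap to avoid.

**Example: fixed odds can be far from optimal.** Fix $g=1/2$ and put mass $4^j$ at $p=\frac12+2^{-j-2}$ for $j=1,\dots,J$. The square-root book earns $\Theta(1)$ from each atom, hence $\Theta(J)$ in total. By (4), the price $\frac12+d$ earns $O\big(d\sum_{j:\,2^{-j}>d}2^j\big)=O(1)$.

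## 4 Online Learning with Any Number of Outcomes

**Setting.** The horizon $T$ is known. In round $t$ the bookmaker posts a book $K_t$ and sees the net position of a bettor with belief $p_t$ and wealth $w_t\in(0,1]$. The sequence $(p_t,w_t)$ is arbitrary. We use the adversarial regret that Zhu et al. examine in simulations:
$$\mathrm{Reg}(T)=\sup_a\sum_{t=1}^T w_tu_{K_a}(p_t)-\sum_{t=1}^T w_tu_{K_t}(p_t).$$
A bound on it also bounds their stochastic regret, in expectation, against the global optimum. Let $R_n(T)$ be the minimax expected regret over randomised algorithms. Asymptotic statements hold for fixed $n$ and $g$.

Better feedback alone does not give a fast rate.

**Proposition 4.1.** *In a binary market, any algorithm that posts fixed odds has worst-case expected regret $\Omega(\sqrt T)$. This holds for i.i.d. bettors of unit wealth, even if each belief is disclosed after its round.*

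**Pooled exponential weights.** Our algorithm posts the pool of its experts.

> **Algorithm 1.** Input: $\alpha\in(0,1)$ and $N$ experts. Set $G_k=0$ for all $k$. In round $t$:
> 1. Receive a safe book $K_{t,k}$ from each expert $k$.
> 2. Form their pool $P_t$ with weights $\pi_k\propto e^{G_k}$, and post $K_t=P_t^\alpha$.
> 3. Recover $p_t$ from the net position, and recover $w_t$ if $p_t\ne g$.
> 4. Add $w_tu_{K_{t,k}}(p_t)$ to each $G_k$.

If $p_t=g$, every increment is zero by Proposition 3.2, so $w_t$ is not needed.

**Lemma 4.2.** *Algorithm 1 earns at least $(1-\alpha)(\max_kG_k-\ln N)$. With $\alpha=1/T$, it earns at least $\max_kG_k-\ln N-1$.*

**Regret.** Taking capped fixed odds on a grid as experts gives a logarithmic bound.

**Theorem 4.3.** *For every $g$ and $T>n$, there is a deterministic algorithm that posts only safe, revealing books and satisfies, on every sequence,*
$$\mathrm{Reg}(T)\le n\ln T+n+1.$$

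Both the logarithm and the linear growth of its coefficient are necessary.

**Theorem 4.4.** *For every $n$ and $g$, we have $R_n(T)\ge(\frac{n-1}{4}-o(1))\ln T$. This holds even with unit wealth and beliefs disclosed after each round.*

The proof uses populations for which Proposition 3.5 shows that refunds cannot beat fixed odds. Most bettors are almost certain of outcome $i$, and the right price depends on the frequency of rare, less certain ones. Learning that frequency costs $\frac{1-g_i}{4}\ln T$, and these costs add over the outcomes.

## 5 Online Learning in Binary Markets

To match Theorem 4.4, the side $p>g$ needs a learning rate close to $2/(1-g)$, whereas Algorithm 1 uses rate one. At the higher rate, the pool can pay too much to some beliefs while having slack at others. When the prices being mixed are close together, a second-order change of slope moves the slack to where it is needed.

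Write $\ell_\zeta$ for the payout (4) of the price with log-odds $\zeta$.

**Lemma 5.1.** *There is $c_g\in(0,\frac12]$ with the following property. Let $\lambda\in(0,1)$, $\eta=2\lambda/(1-g)$ and $\varepsilon=c_g(1-\lambda)$. Let $\zeta\ge\operatorname{logit}g$ be a finitely supported random variable with values in an interval of length $\varepsilon$. Then some slope $\mu$ on $(g,1)$ has payout*
$$\ell_\mu(p)\le-\frac1\eta\ln\mathbb E\,e^{-\eta\ell_\zeta(p)}\quad\text{for all }p>g.$$

The slope is given explicitly in (8).

> **Algorithm 2.** Set $\lambda=1-1/\ln T$.
> 1. On the side $p>g$, take the grid of points $\operatorname{logit}g+j/\sqrt T\le\ln T+1$, with integers $j\ge0$. Split it into $O(\ln^2T)$ windows of length at most $\varepsilon$.
> 2. Each window weights its points by $\exp(-\eta\sum_s w_s\ell_\zeta(p_s))$, summing over past bettors on this side. It proposes the slope from Lemma 5.1.
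> 3. Do the same on the side $p<g$, with the outcomes exchanged.
> 4. Run Algorithm 1 with $\alpha=1/T$ and one expert for each pair of windows, one from each side.

**Theorem 5.2.** *Algorithm 2 posts only safe, revealing books and has $\mathrm{Reg}(T)\le\frac14\ln T+4\ln\ln T+O(1)$ on every sequence. Consequently, for every $g\in(0,1)$,*
$$R_2(T)=\Big(\frac14+o(1)\Big)\ln T.$$

The two sides contribute $\frac{1-g}4\ln T$ and $\frac g4\ln T$, which is why $g$ cancels.

## 6 Conclusion

Refunds make the bettors' responses closed under geometric averaging. As a result, a bookmaker can recover every belief while staying within a logarithmic amount of the best fixed odds in hindsight. These results use exact Kelly behaviour, exactly observed positions, a continuum of tickets and the absence of borrowing.

Open directions include: (i) whether $(n-1)/4$ is the right coefficient for $n\ge3$; (ii) avoiding the $T^n$ experts of Theorem 4.3; and (iii) books with few tickets or noisy stakes.

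## Impact Statement

This work is theoretical. It shows that refund offers, which may look like protection for bettors, can increase their expected losses and disclose their beliefs and wealth. Operators could misuse this. It may also help regulators assess such offers.

# Supplementary Material

## A Proofs for Section 2

### A.I Proof of Lemma 2.1

By concavity, a positive $x\in K$ is optimal for $p$ if and only if $\sum_i p_ix_i'/x_i\le1$ for all $x'\in K$. Taking $x'=\mathbf 1$ and $x'=x(p')$ gives (1). Conversely, the condition is linear in $x'$, so (1) extends to the closed convex hull. ∎

### A.II Proof of Lemma 2.2

Take a safe book. Safety and (1) give $\sum_i g_i(x_i(g)+1/x_i(g))\le2$, so the response to $g$ is $\mathbf 1$.

The function $U(p)=p\ln x(p)+(1-p)\ln y(p)$ is a maximum of affine functions, with subgradient $h=\ln(x/y)$. In vector notation, Jensen's inequality and (1) give
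$$\sum_i p_i\ln\frac{p_i'}{x_i(p')}-\sum_i p_i\ln\frac{p_i}{x_i(p)}\le\ln\sum_i p_i'\frac{x_i(p)}{x_i(p')}\le0.$$
So $\sum_i p_i\ln(p_i/x_i(p))$ is also a maximum of affine functions, with subgradient $\operatorname{logit}p-h(p)$.

Both subgradients are non-decreasing. Hence $h$ is locally Lipschitz, $U'=h$, and $h'=\mu/(p(1-p))$ almost everywhere for some $\mu\in[0,1]$. Differentiating $\ln x=U+(1-p)h$ and $\ln y=U-ph$ gives (3).

Conversely, assume (3), fix $p$, and put $\Phi(s)=p\frac{x(s)}{x(p)}+(1-p)\frac{y(s)}{y(p)}$. Almost everywhere,
$$\Phi'(s)=\mu(s)\left[\frac{x(s)/s}{x(p)/p}-\frac{y(s)/(1-s)}{y(p)/(1-p)}\right].$$
Here $x(s)/s$ is non-increasing and $y(s)/(1-s)$ is non-decreasing. Therefore $\Phi(s)\le\Phi(p)=1$, which is the second inequality in (1). Taking $s=g$ gives the first. Taking $p=g$ gives boundedness and safety. ∎

## B Proofs for Section 3

### B.I Proof of Lemma 3.1

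By the weighted AM–GM inequality, each sum in (1) for the geometric mean is at most the $\pi$-average of the corresponding sums for the $K_k$. So Lemma 2.1 applies. The payout bounds are Hölder's inequality and AM–GM, and they imply safety. ∎

### B.II Proof of Proposition 3.2

Put $x_i=\sqrt{p_i/g_i}$, so that $x\in K_\circ$. For $x'\in K_\circ$, Cauchy–Schwarz gives $\sum_i p_ix_i'/x_i=\sum_i\sqrt{p_ig_i}\,x_i'\le1$. This identifies the response, and the case $p=g$ gives safety. Thus $u_{K_\circ}=1-B$, where $B=B(p,g)$.

For the response $x$ to any book $K$, Cauchy–Schwarz and (1) give
$$B^2\le\Big(\sum_i g_ix_i\Big)\Big(\sum_i p_i/x_i\Big)\le\ell_K(p).$$
Finally, $1-B^2\le2(1-B)$. ∎

### B.III Proof of Theorem 3.4

*Construction.* The fair book $K_g$ is safe, with response $p_i/g_i$, zero profit and strength $1$. The book $K_\circ$ has strength $1/2$, and every book has strength $0$. Strengths average under pooling.

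- For $\alpha\le1/2$, pool $K$ and $K_\circ$ with weights $1-2\alpha$ and $2\alpha$.
- For $\alpha>1/2$, pool $K_g$ and $K_\circ$ with weights $2\alpha-1$ and $2-2\alpha$.

In both cases the strength is $\alpha$. Lemma 3.1 and $u_{K_\circ}\ge u_K/2$ give the profit bound.

*Revelation.* Let $\gamma>0$ be the weight of $K_\circ$, and let $x$ be the pool's response. By the AM–GM step in B.I, the two sums in (1) are at most $1-\gamma(1-B(p,g))$ and $1-\gamma(1-B(p,p'))$.

Suppose $(p,w)$ and $(p',w')$ give the same position, with $r=w'/w\le1$. Then $x(p)=rx(p')+(1-r)\mathbf 1$. Multiplying coordinate $i$ by $p_i/x_i(p)$ and summing gives
$$1\le1-\gamma r\big(1-B(p,p')\big)-\gamma(1-r)\big(1-B(p,g)\big).$$
Hence $p=p'$, and either $r=1$ or $p=g$.

*Sharpness.* Let $n=2$ and $p>g$. Any book of strength $\alpha$ satisfies
$$x(p)\ge x(g)\,(p/g)^\alpha. \tag{6}$$
Indeed, in vector notation put $v_i=\ln\frac{x_i(p)}{x_i(g)}-\alpha\ln\frac{p_i}{g_i}$. Strength gives $\langle p,v\rangle\ge0\ge\langle g,v\rangle$. So $v_1\ge v_2$, and then $v_1\ge0$.

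Write $B=B(p,g)$. As $p\to1$ and then $g\to1$, the ratio $(1-g^{1-\alpha}p^\alpha)/(1-B^2)$ tends to $1-\alpha$. Fix $p,g$ for which it is below $c$. Put mass $\theta$ at $p$ and $1-\theta$ at $g$. The price $\sqrt{gp}/B$ earns $\theta(1-B^2)$.

Suppose that for every small $\theta$ some book of strength $\alpha$ earns at least $c\theta(1-B^2)$. Since $u(g)\le0$ and $u(p)\le1$, these books have $u(p)\ge c(1-B^2)$, and $u(g)\to0$ as $\theta\to0$. By (1),
$$\sum_i g_i\big(x_i(g)+1/x_i(g)-2\big)\le-u(g),$$
so their responses to $g$ tend to $\mathbf 1$. Now (6) and $u(p)\le1-gx(p)$ give $c(1-B^2)\le1-g^{1-\alpha}p^\alpha$, a contradiction. ∎

### B.IV Proof of Proposition 3.5

(a) By (2), it suffices to consider a safe book, with slope $\mu$. Convexity of the exponential in (3) and Fubini's theorem give
$$\mathbb E[\ell_\mu-\ell_a;\,p>g]\ge\int_g^1\Gamma(s)\big(\mu(s)-\mu_a(s)\big)\,ds,$$
where
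$$\Gamma(s)=\mathbb E\Big[\frac{gx_a(p)}{s}-\frac{(1-g)y_a(p)}{1-s};\,p>s\Big].$$
Fubini applies because the last integrand is bounded on $g<s<p$.

Define $\tilde\Gamma$ by replacing $x_a,y_a$ with $\frac pa,\frac{1-p}{1-a}$. Then $\Gamma\ge\tilde\Gamma$, with equality for $s>a$. By (5), $\tilde\Gamma(s)$ has the sign of $\Lambda(s)-\Lambda(a)$, and it vanishes above the support. So $\Gamma$ and $\mu-\mu_a$ are both non-negative below $a$ and both non-positive above $a$. The integral is therefore non-negative.

(b) Let $f$ be the density of $Z=\operatorname{logit}p$, and put $z=\operatorname{logit}s$. Then $\Lambda(s)=\tilde{\mathbb E}[e^{Z-z}\mid Z>z]$ under the density proportional to $f(t)/(1+e^t)$. This density is log-concave, so its hazard rate is non-decreasing. The overshoot $Z-z$ is therefore stochastically non-increasing in $z$.

Thus $\Lambda$ is continuous, non-increasing and greater than one. The right side of (5) increases from $1$ to $\infty$ on $(g,1)$, so there is exactly one root. Apply (a), and repeat with the outcomes exchanged. ∎

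## C Proofs of Proposition 4.1, Lemma 4.2 and Theorem 4.3

### C.I Proof of Proposition 4.1

Fix $p_2>g$. Let $b\in(g,p_2)$ be the unique minimiser of $f_{p_2}$, and fix $p_1\in(g,b)$. Draw $p_2$ with probability $\theta$ and $p_1$ otherwise.

Among prices at least $p_1$, the price $b$ is best. The best price in $[g,p_1]$ is strictly better than $b$ at $\theta=0$ and strictly worse at $\theta=1$. By continuity, for some $\theta\in(0,1)$ both $b$ and some $a\le p_1$ are optimal, with expected profit $u^*$.

Any algorithm posting fixed odds earns at most $Tu^*$ in expectation. The difference between the cumulative profits of $a$ and $b$ is a non-degenerate centred random walk $S_T$. The better of the two in hindsight earns $Tu^*+\frac12\mathbb E|S_T|=Tu^*+\Omega(\sqrt T)$ in expectation. ∎

### C.II Proof of Lemma 4.2

The function $\varphi(s)=\exp(-e^s)$ is decreasing and concave on $s\le0$. In a given round, write $\ell_k$ for the experts' payouts and $\ell_P$ for the pool's. Since $w\ell_k\le1$, Lemma 3.1 gives
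$$e^{-w\ell_P}\ge\varphi\Big(\sum_k\pi_k\ln(w\ell_k)\Big)\ge\sum_k\pi_ke^{-w\ell_k}.$$
Multiplying by $e^w$ shows that $wu_P$ is at least the increase in $\ln\sum_ke^{G_k}$. The pools therefore earn at least $\max_kG_k-\ln N$ in total, and they earn at most $T$. Theorem 3.4 gives both claims. ∎

### C.III Proof of Theorem 4.3

For this proof, define $K_a$ for all $a\in(0,1]^n$. We first recall Kelly's solution. Let
$$\phi_a(c)=c+\sum_i(p_i-ca_i)_+,$$
and let $c_a$ be the largest $c\ge0$ with $\phi_a(c)\le1$. Then $\phi_a(c_a)=1$. Keeping $c_a$ and staking $(p_i-c_aa_i)_+$ on each outcome yields
$$x_i=\max\{c_a,\;p_i/a_i\}. \tag{7}$$

To see that this is the response, check the condition in A.I on the generators of $K_a$. Clearly $p_i/(a_ix_i)\le1$. If $c_a>0$, then $\sum_i p_i/x_i=c_a^{-1}\sum_i\min\{p_i,c_aa_i\}=1$. If $c_a=0$, then $\phi_a'(0)=1-\sum_i a_i>0$, so $\sum_i p_i/x_i=\sum_i a_i<1$.

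Take as experts the caps of $K_b$ for $b\in\{1/T,\dots,1\}^n$, so that $N=T^n$. We shrink and round the comparator, in the manner of Blum and Kalai (1999). Given $a$, put $\delta=n/T$ and $b_i=\lceil(T-n)a_i\rceil/T$. Then $0\le b_i-(1-\delta)a_i\le1/T$, and so
$$\phi_a\big((1-\delta)c_b\big)\le(1-\delta)c_b+\sum_i(p_i-c_bb_i)_++\delta c_b=1.$$
Hence $(1-\delta)c_b\le c_a$, and (7) gives $(1-\delta)\ell_{K_b}\le\ell_{K_a}$. By (2),
$$\ell_{\bar K_b}\le\min\{1,\ell_{K_b}\}\le(1-\delta)\ell_{K_b}+\delta\le\ell_{K_a}+\delta.$$
This expert loses at most $T\delta=n$ against $a$. Apply Lemma 4.2 with $\alpha=1/T$. ∎

## D Proof of Theorem 4.4

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\theta$ have a smooth prior density on a compact interval, vanishing at its ends, with finite Fisher information $I_0$. Let the observations be i.i.d. from a family whose densities, with respect to a finite measure, are affine in $\theta$ and bounded away from zero and infinity. If the family has Fisher information at most $I$, then every estimator from $t$ observations has Bayes mean squared error at least $1/(tI+I_0)$.

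### D.I Step 1: a family on which fixed odds are optimal

Consider the side $p>g$ of a binary market. Fix $\delta\in(0,\frac14)$ and a small $\kappa>0$, and put
$$\beta=\frac1{1-\delta}+\frac{\delta}{(1-\delta)^2},\qquad \sigma=\kappa\beta\,\frac{1-g}{g}.$$
Beliefs are $p=1-\sigma r$. Under $F_\theta$, for $|\theta|\le\delta/2$, the variable $r$ has density $\kappa(1/r+\theta)$ on $[\delta,1]$. Its remaining mass $m_\theta=1-O(\kappa)$ is at $r=2\delta\kappa$. Take $\kappa<1/2$ small enough that $m_\theta\ge3/4$ and all beliefs exceed $g$.

For $s=1-\sigma v$ with $v>2\delta\kappa$,
$$\Lambda(s)=\frac{\mathbb E[p;\,r<v]}{s}\cdot\frac{v}{M(v)},\qquad M(v)=\mathbb E[r;\,r<v].$$
The first factor increases with $v$. The function $M$ is continuous, and is constant on either side of $[\delta,1]$. On $[\delta,1]$,
$$M-vM'=\kappa\big[\delta(2m_\theta-1)-\theta(v^2+\delta^2)/2\big]\ge0.$$
So $v/M(v)$ is non-decreasing, and $\Lambda$ is non-increasing in $s$. By Proposition 3.5(a), any critical price with $v\in(\delta,1)$ attains the least expected payout over all books. Call this payout $L(\theta)$.

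### D.II Step 2: curvature and information

For $a=1-\sigma v$ with $v\in(\delta,1)$, define
$$\Psi(v,\theta)=\frac{\mathbb E_\theta\ell_a-g}{\kappa(1-g)}=\beta\,\frac{\mathbb E_\theta(v-r)_+}{1-\sigma v}+\frac{2\delta m_\theta}{v}+\int_\delta^1\min\Big\{1,\frac rv\Big\}\Big(\frac1r+\theta\Big)dr.$$
This function is smooth, and affine in $\theta$. As $\kappa\to0$, it converges locally in $C^2$ to
$$\Psi^0(v,\theta)=\beta v+1+\frac\delta v-\ln v+\theta\Big(1-\frac v2-\frac{\delta^2}{2v}\Big).$$
At $(v,\theta)=(1-\delta,0)$,
$$\Psi^0_v=0,\qquad \Psi^0_{vv}=1+O(\delta),\qquad \Psi^0_{v\theta}=-\tfrac12+O(\delta).$$
For small $\kappa$ and $\theta$, the implicit function theorem gives a smooth critical point $v(\theta)$ near $1-\delta$. At that point, $-L''(\theta)=\kappa(1-g)\Psi_{v\theta}^2/\Psi_{vv}$.

The Fisher information of the family is
$$I(\theta)=\kappa\int_\delta^1\frac{dr}{1/r+\theta}+\frac{\kappa^2(1-\delta)^2}{m_\theta}.$$
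Given $\epsilon\in(0,1)$, we can therefore choose $\delta$, and then $\kappa$ and $\theta_0>0$, such that for $|\theta|\le\theta_0$,
$$-L''(\theta)\ge k:=(1-\epsilon)\frac{\kappa(1-g)}{4},\qquad I(\theta)\le I:=(1+\epsilon)\frac\kappa2 .$$

Draw $\theta$ from a prior on $[-\theta_0,\theta_0]$ as above, and then draw $T'$ bettors of unit wealth from $F_\theta$. Let $\bar\theta_t$ be the posterior mean after $t$ bettors. The family is affine, so the next belief has conditional law $F_{\bar\theta_t}$. Whatever book is posted, its conditional expected payout is at least $L(\bar\theta_t)$.

The optimal fixed price for $\theta$ pays $L(\theta)$ per round. By strong concavity and the van Trees inequality, the expected regret against that price is at least
$$\sum_{t<T'}\mathbb E\big[L(\bar\theta_t)-L(\theta)\big]\ge\frac k2\sum_{t<T'}\frac1{tI+I_0}\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{1-g}{4}\ln T'-O(1).$$

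### D.III Step 3: adding over outcomes

Use $n$ independent blocks of $T'=\lfloor T/n\rfloor$ bettors. In block $i$, draw scalar beliefs $s$ as in Step 2, with $g_i$ in place of $g$. Set
$$p_i=s,\qquad p_j=\frac{(1-s)g_j}{1-g_i}\quad(j\ne i).$$

For any book $K$, the set
$$K'=\Big\{(x_i,y):x\in K,\ 0\le y\le\prod_{j\ne i}x_j^{g_j/(1-g_i)}\Big\}$$
is a binary book, since the geometric mean is concave. The response of $s$ to $K'$ is the response of $p$ to $K$, with the coordinates $j\ne i$ replaced by this geometric mean. By AM–GM, $K'$ pays no more than $K$. So the learner's payout in block $i$ obeys the lower bound of Step 2.

As comparator, combine the optimal prices $a_i>g_i$ of the $n$ blocks. In block $i$, the binary response leaves cash $y\ge(1-s)/(1-g_i)$. Hence $p_j/y\le g_j\le a_j$ for $j\ne i$. By the condition in A.I, that response remains optimal when the other tickets are added. The comparator thus has exactly its binary payout in every block.

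Give any leftover bettors belief $g$. They yield the comparator zero and the learner at most zero. Summing over blocks, using $\sum_i(1-g_i)=n-1$, and letting $\epsilon\to0$ proves the theorem. ∎

## E Proofs for Section 5

### E.I Proof of Lemma 5.1

All implied constants depend only on $g$. We use the coordinate $z=\operatorname{logit}p$. In it, (3) reads $\ln x=\int(1-s)\mu\,dz$ and $\ln y=-\int s\mu\,dz$, where $s$ is the probability corresponding to the integration variable.

**Notation.** Let $\zeta_0$ be the largest value of $\zeta$, and let $a$ be the corresponding price. Put
$$r=\max\{1,e^{z-\zeta_0}\},\qquad \rho=\frac{a(1-g)}{(1-a)g}\ge1,$$
$$P=(1-a)\,g\,x_a(p),\qquad Q=a\,(1-g)\,y_a(p).$$
Since $y_a=1/(1-a+ar)$ and $x_a=ry_a$, we have
$$P=Qr/\rho,\qquad Q\le(1-g)/r,\qquad P+Q\le1.$$

Let $F(z)=\Pr(\zeta<z)$ and $V(z)=\operatorname{Var}\big((z-\zeta)_+\big)$. Then $V\le\varepsilon^2$, $V$ vanishes below the support of $\zeta$, and $V$ is constant above $\zeta_0$. Almost everywhere,
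$$0\le V'=2(1-F)\,\mathbb E(z-\zeta)_+\le2\varepsilon F(1-F).$$

**The slope.** Put $\tau=(1-\lambda)g/2$ and $c=\lambda(2-a-2/\rho)-\tau$, so that $|c|\le2$. Define
$$\mu=\begin{cases}F+\dfrac c2V',&z\le\zeta_0,\\[6pt]1-\lambda V\,\dfrac{1-a+ar}{r^2},&z>\zeta_0.\end{cases} \tag{8}$$
The bounds above show that $\mu\in[0,1]$ when $\varepsilon\le1/2$. We compare both sides of the claimed inequality with $\ell_F$, the payout of the plain pool, whose slope is $F$.

**The payout of $\mu$.** On $[\zeta_0-\varepsilon,\zeta_0]$, both $s/a$ and $(1-s)/(1-a)$ are $1+O(\varepsilon)$. Above $\zeta_0$, they equal $r/(1-a+ar)$ and $1/(1-a+ar)$. Integrating (8) gives
$$\ln\frac{x_\mu}{x_F}=\frac V2(1-a)\big(k_1+O(\varepsilon)\big),\qquad \ln\frac{y_\mu}{y_F}=-\frac V2\,a\big(k_2+O(\varepsilon)\big),$$
where
$$k_1=c+\lambda(r^{-2}-1),\qquad k_2=c+2\lambda(r^{-1}-1).$$
Both $k_1$ and $k_2$ are bounded, and both $x_F/x_a$ and $y_F/y_a$ are $1+O(\varepsilon)$. Therefore
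$$\ell_\mu-\ell_F=\frac V2\big[Pk_1-Qk_2+O(\varepsilon)(P+Q)\big]. \tag{9}$$

**The target.** Let $\zeta'$ be an independent copy of $\zeta$, and put $d=(z-\zeta)_+-(z-\zeta')_+$. Then $|d|\le\varepsilon$ and $\mathbb E d^2=2V$. The same estimates on $s$ give
$$\ln\frac{x_\zeta}{x_{\zeta'}}=(1-a)(1+O(\varepsilon))\,d,\qquad \ln\frac{y_\zeta}{y_{\zeta'}}=-a(1+O(\varepsilon))\,d,$$
$$\ell_\zeta-\ell_{\zeta'}=\big[P-Q+O(\varepsilon)(P+Q)\big]d.$$

A centred variable $Z$ with $|Z|=O(\varepsilon)$ satisfies $\mathbb Ee^Z=1+\frac12(1+O(\varepsilon))\operatorname{Var}Z$. Apply this to the centred versions of $\ln x_\zeta$, $\ln y_\zeta$ and $-\eta\ell_\zeta$. Since $\ln x_F=\mathbb E\ln x_\zeta$ and $\ln y_F=\mathbb E\ln y_\zeta$, we obtain
$$-\frac1\eta\ln\mathbb Ee^{-\eta\ell_\zeta}-\ell_F\ge\frac V2\big[P(1-a)+Qa-\eta(Q-P)^2-O(\varepsilon)(P+Q)\big]. \tag{10}$$

**Comparison.** The bound on $Q$ gives $\eta(Q-P)^2\le2\lambda Q(1-r/\rho)^2/r$. Subtract the main term in the bracket of (9) from that of (10), and divide by $Q$. The result is at least
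$$\begin{aligned}
&(1-a-k_1)\frac r\rho+a+k_2-2\lambda\Big(\frac1r-\frac2\rho+\frac r{\rho^2}\Big)\\
&\qquad=\big[(1-\lambda)(1-a)+\tau\big]\frac r\rho+(1-\lambda)a-\tau+\frac\lambda\rho\Big(2-\frac1r\Big)\\
&\qquad\ge\tau\Big(1+\frac r\rho\Big),
\end{aligned}$$
where the last step uses $(1-\lambda)a\ge2\tau$. Hence
$$-\frac1\eta\ln\mathbb Ee^{-\eta\ell_\zeta}-\ell_\mu\ge\frac V2\big(\tau-O(\varepsilon)\big)(P+Q).$$
This is non-negative once $c_g$ is small enough. ∎

### E.II Proof of Theorem 5.2

Take $T$ large, and restrict sums to the bettors with $p_t>g$.

*The grid loses at most one.* Let $a(\zeta)=1/(1+e^{-\zeta})$ and
$$L(\zeta)=\sum_t w_t\min\{1,f_{p_t}(a(\zeta))\},\qquad\zeta\in\mathbb R.$$
By (4), $L$ has a global minimiser $\zeta^*\ge\operatorname{logit}g$, which is the best fixed price on this side. We have
$$f_p(a(\zeta))=gp(1+e^{-\zeta})+(1-g)(1-p)(1+e^\zeta).$$
Bound each minimum in $L$ by a branch that attains it at $\zeta^*$, and use $e^h\le1+h+h^2$ for $|h|\le1$. For some constant $D$, this gives
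$$L(\zeta^*+h)\le L(\zeta^*)+Dh+Th^2\qquad(|h|\le1).$$
Minimality forces $D=0$. So if $\zeta^*\le\ln T+1$, the nearest grid point at or below $\zeta^*$ loses at most one.

Otherwise, use the largest grid price $a$, which satisfies $1-a\le1/T$. Lowering the price to $a$ does not increase $y$, and it increases $gx$ by at most $g/a-g\le1/T$. The total loss is again at most one.

*Within a window.* For $w\le1$, Lemma 5.1 and Jensen's inequality give
$$e^{-\eta w\ell_\mu}\ge\big(\mathbb Ee^{-\eta\ell_\zeta}\big)^w\ge\mathbb Ee^{-\eta w\ell_\zeta}.$$
Telescoping as in C.II, the window's regret against each of its points is at most
$$\frac1\eta\ln(\sqrt T+1)=\frac{1-g}{4}\ln T+O(1).$$
On the other side, the corresponding bound is $\frac g4\ln T+O(1)$.

*Across windows.* By Lemma 2.2, each pair of windows proposes a safe book. Some pair has regret at most $\frac14\ln T+O(1)$ against the best fixed odds. There are $O(\ln^4T)$ pairs, so Lemma 4.2 adds $4\ln\ln T+O(1)$. Theorem 3.4 shows that the posted books are safe and revealing, and Theorem 4.4 supplies the matching lower bound. ∎
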